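\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bI}{\mathbf I}
\newcommand{\KL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\Hmac}{\mathcal H_{\mathrm{mac}}}
\newcommand{\Hmic}{\mathcal H_{\mathrm{mic}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

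\title{Gradient-adjusted underdamped Langevin dynamics\\
for targets that are log-concave only at large scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex potentials, momentum improves the convergence rate of Langevin
dynamics from $m$ to $\sqrt m$. The known estimates lose this gain when the
Hessian has negative eigenvalues of order one. We prove that gradient-adjusted
underdamped Langevin dynamics (GAUL) keeps it for a class of targets whose
non-convexity is confined to small scales. We assume that a Gaussian blur of the
target is $m$-strongly log-concave, and that the conditional laws given the
blurred variable satisfy a log-Sobolev inequality and a bound on the
fluctuations of the force. For an explicit range of parameters, the relative
entropy of GAUL then decays like $2e^{-\sqrt m\,t/5}$ from every initial law and
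in every dimension. We verify the assumptions for two families. The first
consists of Ginzburg--Landau models on arbitrary graphs, whose single-site
potentials are bounded perturbations of a quadratic, with barriers of any fixed
height and with weak coupling. The second consists of non-convex interface
models at high temperature on graphs of bounded degree. On a lattice box of side
$n$ the rate has the optimal order $1/n$, whereas that of overdamped Langevin
dynamics is $\mathcal O(1/n^2)$. All results are in continuous time.
\end{abstract}

\section{Introduction}

Many tasks in Bayesian inference, imaging and statistical physics require
samples from a density $\pi\propto e^{-f}$ on $\R^d$. The basic sampler in
continuous time is the overdamped Langevin dynamics
\begin{equation}\label{eq:old}
 dx_t=-\nabla f(x_t)\,dt+\sqrt2\,dB_t .
\end{equation}
If $f$ is $m$-strongly convex, its relative entropy decays at a rate of order
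$m$. In optimization, momentum improves the corresponding rate to $\sqrt m$.
Starting from primal-dual and Hessian-driven damping, Zuo, Osher and Li
\cite{ZOL} arrived at a sampler that they called gradient-adjusted underdamped
Langevin dynamics (GAUL). With the identity as preconditioner it reads
\begin{equation}\label{eq:gaul}
\begin{aligned}
 dx_t&=\big(p_t-a\nabla f(x_t)\big)\,dt+\sqrt{2a}\,dB^{(1)}_t,\\
 dp_t&=\big(-\nabla f(x_t)-\gamma p_t\big)\,dt+\sqrt{2\gamma}\,dB^{(2)}_t .
\end{aligned}
\end{equation}
This equation had also been studied by Li, Zha and Tao \cite{LZT}. The case
$a=0$ is underdamped Langevin dynamics. For Gaussian targets, \cite{ZOL} obtained
a rate of order $am+\sqrt m$. That paper also reported good numerical behavior on
targets that are not log-concave, and asked what can be proved beyond Gaussians.

Much is now known for convex $f$. For $a=0$, Cao, Lu and Wang \cite{CLW} proved
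the rate $\sqrt m$ in $L^2$, and Lu \cite{Lu} proved it in relative entropy.
Entropy estimates for randomized Hamiltonian Monte Carlo followed
\cite{MW,MSWW}. Entropy matters in high dimension, because from a cold start it
gives mixing times that are logarithmic in $d$. For $a>0$, $L^2$ estimates were
obtained in \cite{EL,LWWZ}.

Without convexity, the gain disappears from these estimates. Suppose that $\pi$
has spectral gap $m$ and that $\nabla^2f\succeq-K_-\bI$. The $L^2$ rate of
\cite{LWWZ} for \eqref{eq:gaul} is a constant times
\begin{equation}\label{eq:known}
 \min\Big\{\gamma,\ am+\frac{m\gamma}{(\sqrt m+\sqrt{K_-}+\gamma)^2}\Big\}
 \le m\Big(a+\frac1{4\sqrt{K_-}}\Big).
\end{equation}
When $a$ and $K_-$ are of order one, this is the overdamped order for every
friction. Yet in many models the non-convexity and the slow convergence belong to
different length scales. A chain of particles joined by double-well springs is
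non-convex at the scale of one spring, while its slow modes are long waves.

In this paper we show that GAUL can exploit this separation. The gradient
adjustment dissipates the entropy held at small scales, whether or not $f$ is
convex there. The momentum acts on the large scales, and needs convexity only at
those scales. The following statement summarizes the results.

\begin{theorem}[Informal]\label{thm:informal}
Let $f$ be smooth with bounded Hessian, and let $\cH(t)$ be the relative entropy
of the law of \eqref{eq:gaul} with respect to its stationary law.
\begin{itemize}
\item[(1)] Suppose that $\pi*\mathcal N(0,\sigma^2\bI)$ is $m$-strongly
log-concave. Suppose also that the conditional laws given the blurred variable
satisfy a log-Sobolev inequality and a force estimate, both with constant $\tau$
(Assumption~\ref{ass}). If $\gamma=\sqrt m$ and $\tau\sqrt m\le a\le\sigma$,
then for every initial law
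\[
 \cH(t)\le2e^{-\sqrt m\,t/5}\,\cH(0).
\]
\item[(2)] Consider a Ginzburg--Landau model on a finite graph with lowest
Dirichlet eigenvalue $\lambda_1\le1/4$. Let the single-site potentials be
$s^2/2+g_i(s)$ with $g_i$ and $g_i''$ uniformly bounded, and let the coupling be
quadratic and weak. Then GAUL with $a=2$ and $\gamma=\sqrt{\lambda_1}$ has
entropy decay rate $c\sqrt{\lambda_1}$, where $c$ does not depend on the graph.
The functions $g_i$ need not be small.
\item[(3)] Consider an interface model on a graph of bounded degree, whose edge
potential is a Lipschitz perturbation of a uniformly convex function. Above a
temperature that does not depend on the size of the graph, GAUL with suitable
$a$ and $\gamma$ again has a rate of order $\sqrt{\lambda_1}$.
\item[(4)] In (2) and (3), no choice of $\gamma$ and of
$a=\mathcal O(\lambda_1^{-1/2})$ gives a better order, and the rate of
\eqref{eq:old} is $\mathcal O(\lambda_1)$.
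\end{itemize}
\end{theorem}

The precise statements are Theorem~\ref{thm:main}, Corollaries~\ref{cor:graph}
and~\ref{cor:interface}, and Proposition~\ref{prop:lower}. The targets in (2) can
be far from log-concave: at a typical point, a fixed fraction of the eigenvalues
of $\nabla^2f$ can be negative. To our knowledge, a square-root speed-up of a
kinetic Langevin diffusion was not known for these models, even in $L^2$. The
blur is used only in the analysis, and the dynamics is \eqref{eq:gaul} itself.

Section~\ref{sec:prelim} collects the tools and explains their relation to
earlier work. Section~\ref{sec:analysis} proves the general estimate and a lower
bound. Section~\ref{sec:examples} treats the two families of examples. The
appendices contain a matrix inequality and three technical proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{GAUL and its entropy dissipation}

Throughout, $f$ is smooth, $\nabla^2f$ is bounded, and $\pi\propto e^{-f}$ is a
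probability density with finite moments of all orders. These conditions are
qualitative, and no constant in Theorem~\ref{thm:main} depends on them. The law
$\Pi=\pi\otimes\mathcal N(0,\bI)$ is stationary for \eqref{eq:gaul}
\cite{LZT,ZOL}. Let $\mu_t$ be the law of $(x_t,p_t)$, put $h_t=d\mu_t/d\Pi$, and
define
\[
 \cH(t)=\KL(\mu_t\|\Pi),\qquad
 \cI_x(t)=\int|\nabla_x\log h_t|^2d\mu_t,\qquad
 \cI_p(t)=\int|\nabla_p\log h_t|^2d\mu_t .
\]
The next identity is standard. Its proof is recalled in
Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:diss}
Let $a,\gamma>0$ and let $h_0$ be bounded. Then $h_t\le\sup h_0$, the function
$\cH$ is absolutely continuous, and $\cH'=-a\cI_x-\gamma\cI_p$ almost everywhere.
\end{proposition}

\subsection{Functional inequalities and optimal transport}

For laws on $\R^d$ write $\cI(\nu\|\nu_0)=\int|\nabla\log(d\nu/d\nu_0)|^2d\nu$.
We use the following known facts. For the first two, see \cite{BGL}.

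\begin{itemize}
\item[(F1)] Let $\nu_0\propto e^{-\Phi}$ with $\nabla^2\Phi\succeq W\succ0$ for a
constant matrix $W$. Then
$\Var_{\nu_0}\varphi\le\int\nabla\varphi^TW^{-1}\nabla\varphi\,d\nu_0$, and for
every law $\nu=\varphi\nu_0$,
\begin{equation}\label{eq:lsi}
 \KL(\nu\|\nu_0)\le\frac12\int(\nabla\log\varphi)^TW^{-1}\nabla\log\varphi\,d\nu .
\end{equation}
\item[(F2)] If $\KL(\cdot\|\nu_0)\le\frac C2\cI(\cdot\|\nu_0)$, then
$W_2^2(\cdot,\nu_0)\le2C\,\KL(\cdot\|\nu_0)$. Call $\varphi$
\emph{$\Gamma$-sub-Gaussian} under $\nu_0$ if
$\E_{\nu_0}e^{s(\varphi-\E_{\nu_0}\varphi)}\le e^{\Gamma s^2/2}$ for all real $s$.
In that case $|\int\varphi\,d(\nu-\nu_0)|^2\le2\Gamma\,\KL(\nu\|\nu_0)$.
\item[(F3)] (Caffarelli \cite{Caf}; see \cite{CP} for this form.) Let
$e^{-\Phi}$ and $e^{-\Psi}$ be smooth probability densities with finite second
moments, with $\nabla^2\Phi\preceq\sigma^{-2}\bI$ and
$\nabla^2\Psi\succeq m\bI$. The Brenier map $T$ from the first to the second is
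$(\sigma\sqrt m)^{-1}$-Lipschitz. It satisfies
$e^{-\Phi}=e^{-\Psi\circ T}\det\nabla T$ almost everywhere \cite{McC}.
\item[(F4)] (\cite[Theorem 8.2.1]{AGS}.) Let a weakly continuous curve of laws
solve $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ on a bounded interval, with
$\iint|v_t|^2d\rho_t\,dt<\infty$. Then there is a random absolutely continuous
path with $Y_t\sim\rho_t$ and $\dot Y_t=v_t(Y_t)$.
\end{itemize}

We also need a stability property of Lipschitz Brenier maps. The argument is of
the kind used in \cite{Gig}.

\begin{lemma}\label{lem:coco}
Let $Y,Y'$ be square-integrable random vectors on one probability space. Let
$T,T'$ be $R$-Lipschitz gradients of convex functions, and suppose that $Z=T(Y)$
and $Z'=T'(Y')$ have the same law. Then
\[
 \E\la Y'-Y,Z'-Z\ra\ge R^{-1}\E|Z'-Z|^2 .
\]
\end{lemma}

\begin{proof}
Write $T=\nabla\psi$. The conjugate $\psi^*$ is $R^{-1}$-strongly convex and
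$Y\in\partial\psi^*(Z)$, so
\[
 \psi^*(Z')\ge\psi^*(Z)+\la Y,Z'-Z\ra+|Z'-Z|^2/(2R).
\]
The variable $\psi^*(Z)=\la Y,Z\ra-\psi(Y)$ is integrable and has the same law as
$\psi^*(Z')$. Hence $\E\la Y,Z-Z'\ra\ge\E|Z'-Z|^2/(2R)$. Exchange the primed and
unprimed variables and add the two inequalities.
\end{proof}

The last tool is the localization criterion of Chen and Eldan \cite{CE}, which is
closely related to that of Bauerschmidt and Bodineau \cite{BB}. A proof of the
form we use is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:loc}
For a density $\nu_0$ on $\R^d$ put
$\nu_{t,z}\propto e^{\la z,\eta\ra-t|\eta|^2/2}\nu_0(\eta)$. Suppose that
$\Cov(\nu_{t,z})\preceq\chi\bI$ for all $z\in\R^d$ and $0\le t\le t_*$, and that
every $\nu_{t_*,z}$ satisfies \eqref{eq:lsi} with the matrix $W$. Then $\nu_0$
satisfies \eqref{eq:lsi} with the matrix $e^{-\chi t_*}W$.
\end{lemma}

\begin{remark}
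The closest earlier work is \cite{Lu}, which treats convex $f$ and $a=0$. From it
we take the idea of adding to the entropy the pairing of the mean momentum with
the Brenier displacement. We also follow it in balancing the momentum covariance
against the Jacobian of the Brenier map; see also \cite{MSWW}. Here the Brenier
map acts on the \emph{blurred} position. Blurring is used in \cite{BR} as a
regularization that is later removed. We keep its width fixed, for two reasons.
It replaces $f$ by a convex potential. It also makes the Brenier map Lipschitz,
by (F3), and the Lipschitz constant is small enough to control the terms created
by the position noise.
\end{remark}

\begin{remark}
Splitting the entropy into a convex large-scale part and a fast small-scale part
is the two-scale method of Grunewald, Otto, Villani and Westdickenberg
\cite{GOVW}, developed there for reversible dynamics. For \eqref{eq:gaul} with
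non-convex $f$, a log-Sobolev inequality gives entropy decay directly
\cite{CDOP}, but at the overdamped order. Coupling estimates for non-convex $f$
and small $a$ are proved in \cite{WWZ}.
\end{remark}

\section{Analysis of GAUL on potentials that are convex at large scales}
\label{sec:analysis}

\subsection{Problem set-up}

Fix $\sigma>0$. Let $x\sim\pi$ and $y=x+\sigma\zeta$, where
$\zeta\sim\mathcal N(0,\bI)$ is independent of $x$. The density of $y$ and the
conditional density of $x$ given $y$ are
\[
 \pi_\sigma=e^{-f_\sigma}=\pi*\mathcal N(0,\sigma^2\bI),\qquad
 \pi^y(x)\propto\exp\Big(-f(x)-\frac{|x-y|^2}{2\sigma^2}\Big).
\]
Differentiating either factor of the convolution gives
\begin{equation}\label{eq:blur}
 \nabla f_\sigma(y)=\E_{\pi^y}\nabla f,\qquad
 \nabla^2f_\sigma(y)=\frac{\bI}{\sigma^2}-\frac{\Cov_{\pi^y}(x)}{\sigma^4}
 =\E_{\pi^y}\nabla^2f-\Cov_{\pi^y}(\nabla f).
\end{equation}

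\begin{assumption}\label{ass}
There are $\sigma,\tau,m>0$ and a symmetric matrix $M\succeq m\bI$ with the
following properties. For all $y,v\in\R^d$, and every law $\nu$ with finite
second moment and $\cI(\nu\|\pi^y)<\infty$,
\begin{align}
 \nabla^2f_\sigma(y)&\succeq M,\tag{A1}\label{A1}\\
 \KL(\nu\|\pi^y)&\le\tau\,\cI(\nu\|\pi^y),\tag{A2}\label{A2}\\
 \Big|\int\la v,\nabla f\ra\,d(\nu-\pi^y)\Big|^2
 &\le\tau\,(v^TMv)\,\cI(\nu\|\pi^y).\tag{A3}\label{A3}
\end{align}
\end{assumption}

Condition \eqref{A1} is convexity above the scale $\sigma$. Condition \eqref{A2}
says that overdamped dynamics relaxes the smaller scales in time $\tau$, which
may be much shorter than $1/m$. Condition \eqref{A3} says that the small scales
exert little force on the directions in which $M$ is small.

\subsection{Continuous time analysis}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $a,\gamma>0$. For every initial
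law and all $t\ge0$,
\begin{equation}\label{eq:rate}
 \cH(t)\le2e^{-rt}\,\cH(0),\qquad
 r=\frac32\min\Big\{\Big(\frac5\gamma+\frac{2\gamma}m\Big)^{-1},\
 \Big(\frac{4\tau}a+\frac{3a}{\sigma\sqrt m}\Big)^{-1}\Big\}.
\end{equation}
In particular, $r\ge\frac3{14}\sqrt m$ if $\gamma=\sqrt m$ and
$\tau\sqrt m\le a\le\sigma$.
\end{theorem}

Pinsker's inequality turns this into a bound on the mixing time.

\begin{corollary}[Mixing time]\label{cor:mix}
In the setting of Theorem~\ref{thm:main}, the law of $x_t$ is within total
variation distance $\delta$ of $\pi$ as soon as
$t\ge r^{-1}\log(\cH(0)/\delta^2)$.
\end{corollary}

We assume that $h_0$ is bounded, and remove this restriction at the end of the
proof. Let $y_t=x_t+\sigma\zeta$, where $\zeta$ is a standard Gaussian vector
independent of the process. Let $\rho_t$ be the density of $y_t$, and let $\nu^y$
be the conditional law of $x_t$ given $y_t=y$. We omit the index $t$ when no
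confusion can arise. The chain rule for relative entropy gives
$\cH=\Hmac+\Hmic+\cH_p$, where
\[
 \Hmac=\KL(\rho\|\pi_\sigma),\qquad
 \Hmic=\E\,\KL(\nu^y\|\pi^y),\qquad
 \cH_p=\E\,\KL\big(\mathrm{law}(p\mid x)\,\|\,\mathcal N(0,\bI)\big).
\]
The density $d\nu^y/d\pi^y$ is proportional to $\bar h(x)$, where $\bar h$ is the
density of $x_t$ with respect to $\pi$. Moreover
$\nabla\log\bar h=\E[\nabla_x\log h\mid x]$. Jensen's inequality, \eqref{A2} and
the Gaussian log-Sobolev inequality therefore give
\begin{equation}\label{eq:micro}
 \E\,\cI(\nu^y\|\pi^y)\le\cI_x,\qquad\Hmic\le\tau\cI_x,\qquad2\cH_p\le\cI_p .
\end{equation}
Put $\bar p(y)=\E[p\mid y]$ and $\Sigma(y)=\Cov(p\mid y)$. The law of $p$ given
$y$ is a mixture of its laws given $x$. Relative entropy is convex, and Gaussians
maximize entropy for a given covariance. Hence $\Sigma\succ0$ almost surely, and
\begin{equation}\label{eq:gauss}
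 \E|\bar p|^2+\E[\tr\Sigma-d-\log\det\Sigma]\le2\cH_p .
\end{equation}

Let $T_t$ be the Brenier map from $\rho_t$ to $\pi_\sigma$. Since $\rho_t$ is a
Gaussian convolution, $-\nabla^2\log\rho_t\preceq\sigma^{-2}\bI$. By \eqref{A1}
and (F3), the symmetric matrix $S=\nabla T_t$ satisfies, almost everywhere,
\begin{equation}\label{eq:R}
 0\prec S\preceq R\,\bI,\qquad R:=\frac1{\sigma\sqrt m}\ge1 .
\end{equation}
Here $R\ge1$ because $m\bI\preceq\nabla^2f_\sigma\preceq\sigma^{-2}\bI$. Define
the displacement and the corrector by
\[
 \xi_t(y)=y-T_t(y),\qquad\cC(t)=\E\la\bar p_t(y_t),\xi_t(y_t)\ra .
\]
By (F1) and (F2), $\E|\xi|^2\le2\Hmac/m$. Together with \eqref{eq:gauss}, this
yields
\begin{equation}\label{eq:Cbound}
 |\cC|\le2\sqrt{\cH_p\Hmac/m}\le\cH/\sqrt m .
\end{equation}

To differentiate $\cC$ we need the equations for $\rho$ and $\bar p$. Define
\[
 w=p-a\nabla f(x)+\frac a\sigma\zeta,\qquad\bar w=\E[w\mid y],\qquad
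 \Xi=\Cov(p,w\mid y),\qquad\alpha=\partial_t\bar p+(\bar w\cdot\nabla)\bar p .
\]

\begin{lemma}\label{lem:moments}
The fields $\rho$ and $\bar p$ are $C^1$ in $(t,y)$. The fields
$\bar p,\bar w,\Xi,\alpha$ are bounded in $L^2(\rho_t)$, uniformly in $t$. With
$(\nabla\cdot\Xi)_i=\sum_j\partial_j\Xi_{ij}$,
\begin{equation}\label{eq:moments}
 \partial_t\rho+\nabla\cdot(\rho\bar w)=0,\qquad
 \rho\,\alpha=-\rho\,\E[\nabla f(x)\mid y]-\gamma\rho\,\bar p-\nabla\cdot(\rho\,\Xi).
\end{equation}
If $\cI_x(t)<\infty$, put $q=-a\nabla_x\log h_t(x,p)$, so that
$\E|q|^2=a^2\cI_x$. Then
\begin{equation}\label{eq:q}
 \bar w=\bar p+\E[q\mid y],\qquad\Xi=\Sigma+\E[(p-\bar p)q^T\mid y].
\end{equation}
\end{lemma}

The proof is postponed to Appendix~\ref{app:proofs}. The main estimate is the
following.

\begin{proposition}\label{prop:corrector}
The function $\cC$ is locally Lipschitz, and for almost every $t$,
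\[
 \cC'\le-\cH+\Big(5+\frac{2\gamma^2}m\Big)\cH_p
 +\Big(2\tau+\frac32Ra^2\Big)\cI_x .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: differentiation.} By (F4), on any bounded interval there is a
random path with $Y_t\sim\rho_t$ and $\dot Y_t=\bar w_t(Y_t)$. By
Lemma~\ref{lem:moments}, $Y_t$ and $\bar p_t(Y_t)$ are Lipschitz curves in $L^2$,
with derivatives $\bar w_t(Y_t)$ and $\alpha_t(Y_t)$ for almost every $t$. Put
$Z_t=T_t(Y_t)$, which has law $\pi_\sigma$ for every $t$. Lemma~\ref{lem:coco}
gives $\|Z_t-Z_s\|_{L^2}\le R\|Y_t-Y_s\|_{L^2}$. Thus $Z$ is also a Lipschitz
curve in the Hilbert space $L^2$, and so it is differentiable almost everywhere.
Applying the same lemma to difference quotients gives
\begin{equation}\label{eq:Zdot}
 \E\la\bar w,\dot Z\ra\ge R^{-1}\E|\dot Z|^2 .
\end{equation}
It follows that $\cC=\E\la\bar p_t(Y_t),Y_t-Z_t\ra$ is locally Lipschitz, with
$\cC'=\E\la\alpha,\xi\ra+\E\la\bar p,\bar w-\dot Z\ra$. Fix a time at which these
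derivatives exist and $\cI_x<\infty$. Insert \eqref{eq:moments} and integrate by
parts. This is justified by a cutoff, since $\xi$ is Lipschitz and
$\Xi,\xi\in L^2(\rho)$. We obtain
\begin{equation}\label{eq:four}
 \cC'=-\E\la\nabla f(x),\xi(y)\ra-\gamma\,\cC+\E\tr\big(\Xi(\bI-S)\big)
 +\E\la\bar p,\bar w-\dot Z\ra .
\end{equation}
We bound the four terms in turn.

\emph{Step 2: the force.} By \eqref{A1},
\[
 \la\nabla f_\sigma(y),\xi\ra\ge f_\sigma(y)-f_\sigma(T(y))+\tfrac12\xi^TM\xi .
\]
The Jacobian equation in (F3) gives
$\Hmac=\E[f_\sigma(y)-f_\sigma(T(y))+\log\det S]$. It also shows that
$\log\det S=\log\rho+f_\sigma\circ T$ is integrable. Therefore
\[
 -\E\la\nabla f_\sigma(y),\xi\ra\le-\Hmac+\E\log\det S-\tfrac12\E\,\xi^TM\xi .
\]
Conditionally on $y$, the vector $\xi(y)$ is constant. By \eqref{eq:blur},
\eqref{A3} and \eqref{eq:micro},
\[
 \big|\E\la\nabla f(x)-\nabla f_\sigma(y),\xi\ra\big|
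 \le\E\sqrt{\tau\,(\xi^TM\xi)\,\cI(\nu^y\|\pi^y)}
 \le\tfrac14\E\,\xi^TM\xi+\tau\cI_x .
\]
Adding the two bounds gives
\begin{equation}\label{eq:t1}
 -\E\la\nabla f(x),\xi\ra\le-\Hmac+\E\log\det S-\tfrac14\E\,\xi^TM\xi+\tau\cI_x .
\end{equation}

\emph{Step 3: the friction.} By Young's inequality and \eqref{eq:gauss},
\begin{equation}\label{eq:t2}
 -\gamma\,\cC\le\frac m4\E|\xi|^2+\frac{\gamma^2}m\E|\bar p|^2
 \le\frac14\E\,\xi^TM\xi+\frac{2\gamma^2}m\cH_p .
\end{equation}

\emph{Step 4: the stress.} By \eqref{eq:q} and Young's inequality,
\begin{align*}
 \E\tr\big(\Xi(\bI-S)\big)
 &=\E\tr\big(\Sigma(\bI-S)\big)+\E\la(\bI-S)(p-\bar p),q\ra\\
 &\le\E\tr\Big(\Sigma\Big[\bI-S+\frac{(\bI-S)^2}{4R}\Big]\Big)+R\,\E|q|^2 .
\end{align*}
Lemma~\ref{lem:matrix} applies because of \eqref{eq:R}, and gives
\begin{equation}\label{eq:t3}
 \E\tr\big(\Xi(\bI-S)\big)\le-\E\log\det S
 +2\,\E[\tr\Sigma-d-\log\det\Sigma]+R\,\E|q|^2 .
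\end{equation}

\emph{Step 5: the motion of the Brenier map.} By \eqref{eq:q},
$\|\bar w-\bar p\|_{L^2}\le\|q\|_{L^2}$. Hence
$\E\la\bar p,\bar w\ra\le2\E|\bar p|^2+\frac14\E|q|^2$. By \eqref{eq:Zdot},
\[
 -\E\la\bar p,\dot Z\ra
 \le-R^{-1}\|\dot Z\|_{L^2}^2+\|q\|_{L^2}\|\dot Z\|_{L^2}\le\frac R4\E|q|^2 .
\]
Since $R\ge1$,
\begin{equation}\label{eq:t4}
 \E\la\bar p,\bar w-\dot Z\ra\le2\E|\bar p|^2+\frac R2\E|q|^2 .
\end{equation}

Now add \eqref{eq:t1}--\eqref{eq:t4}. The terms in $\log\det S$ and in
$\xi^TM\xi$ cancel. With \eqref{eq:gauss} we find
\[
 \cC'\le-\Hmac+\Big(4+\frac{2\gamma^2}m\Big)\cH_p
 +\Big(\tau+\frac32Ra^2\Big)\cI_x .
\]
Finally, $-\Hmac\le-\cH+\cH_p+\tau\cI_x$ by \eqref{eq:micro}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon=4r/3$. The definition of $r$ says that
\[
 \varepsilon\Big(5+\frac{2\gamma^2}m\Big)\le2\gamma,\qquad
 \varepsilon\Big(2\tau+\frac32Ra^2\Big)\le a .
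\]
The first inequality implies $\varepsilon\le\sqrt{m/10}$. By \eqref{eq:Cbound},
the functional $\mathcal E=\cH+\varepsilon\cC$ lies between $\frac23\cH$ and
$\frac43\cH$. Proposition~\ref{prop:diss} and \eqref{eq:micro} give
$\cH'\le-a\cI_x-2\gamma\cH_p$. With Proposition~\ref{prop:corrector} we conclude
that $\mathcal E'\le-\varepsilon\cH\le-r\mathcal E$. This proves \eqref{eq:rate}
for bounded $h_0$.

For a general $h_0$ of finite entropy, apply the result to the normalized
truncations of $h_0$ at level $j$. As $j\to\infty$, their entropies converge to
$\cH(0)$, and their laws at time $t$ converge to $\mu_t$ in total variation.
Lower semicontinuity of relative entropy then gives \eqref{eq:rate}.

If $\gamma=\sqrt m$ and $\tau\sqrt m\le a\le\sigma$, both expressions in round
brackets in \eqref{eq:rate} are at most $7/\sqrt m$.
\end{proof}

\begin{remark}
The two bounds on $a$ have different origins. The bound $a\ge\tau\sqrt m$ lets
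the small scales relax within one ballistic time $m^{-1/2}$. The bound
$a\le\sigma$ keeps the loss $Ra^2\cI_x$ in Steps 4 and 5 within a constant times
$a\cI_x/\sqrt m$, which the dissipation can absorb. The theorem gives nothing at
$a=0$. We make no claim about underdamped Langevin dynamics under
Assumption~\ref{ass}.
\end{remark}

\subsection{A lower bound}

\begin{proposition}\label{prop:lower}
Let $v$ be a unit vector with $v^T\nabla^2f\,v\le\ell$ on $\R^d$, and suppose that
$\la v,x\ra$ is $\Gamma$-sub-Gaussian under $\pi$. There is an initial law with
$0<\cH(0)<\infty$ such that, for all $a,\gamma\ge0$,
\[
 \cH(t)\ge\frac{\cH(0)}{4\ell\Gamma}\qquad\text{whenever}\qquad
 t\le\frac1{2(\sqrt\ell+a\ell)} .
\]
For \eqref{eq:old}, the same bound holds whenever $t\le1/(2\ell)$.
\end{proposition}

\begin{proof}
Translate $\Pi$ by $v$ in the position variable. Since $\E_\pi\nabla f=0$, we have
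$\cH(0)=\E_\pi[f(x+v)-f(x)]\le\ell/2$. By data processing, $\cH(t)\le\ell/2$ for
all $t$. The inequality $f(x-sv)\le f(x)-s\la v,\nabla f(x)\ra+\ell s^2/2$ shows
that $\la v,\nabla f\ra$ is $\ell$-sub-Gaussian under $\pi$. By (F2),
\[
 \Big|\frac d{dt}\E\la v,x_t\ra\Big|
 \le|\E\la v,p_t\ra|+a\,|\E\la v,\nabla f(x_t)\ra|\le\sqrt\ell+a\ell .
\]
In the stated range of times, the mean of $\la v,x_t\ra$ therefore exceeds its
stationary value by at least $1/2$. By (F2) again,
$\cH(t)\ge1/(8\Gamma)\ge\cH(0)/(4\ell\Gamma)$. For \eqref{eq:old} the derivative
is bounded by $\ell$, and the argument is the same.
\end{proof}

Thus an estimate $\cH(t)\le2e^{-rt}\cH(0)$ for all initial laws forces
\begin{equation}\label{eq:upper}
 r\le2(\sqrt\ell+a\ell)\log(8\ell\Gamma)\ \text{ for \eqref{eq:gaul}},\qquad
 r\le2\ell\log(8\ell\Gamma)\ \text{ for \eqref{eq:old}}.
\end{equation}

\section{Examples}\label{sec:examples}

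In both families the stiffness of the problem is described by a positive definite
matrix $Q$. We write $\lambda_1$ for its smallest eigenvalue.

\subsection{Barriers of any height}

Let $D$ be an invertible $d\times d$ matrix, let $Q=D^TD$, and consider
\begin{equation}\label{eq:GL}
 f(x)=U(Dx),\qquad
 U(\eta)=\sum_{i=1}^d\Big(\frac{\eta_i^2}2+g_i(\eta_i)\Big)+\frac12\eta^TJ\eta .
\end{equation}
Here the $g_i$ are smooth, and $J$ is symmetric with zero diagonal. For some
$\omega\ge0$ and $K\ge1$, and with $\theta=e^{-\omega}$, we assume
\begin{equation}\label{eq:GLass}
 \sup g_i-\inf g_i\le\omega,\qquad|g_i''|\le K,\qquad
 -\frac\theta2\bI\preceq J\preceq K\bI .
\end{equation}
Neither $\omega$ nor $K$ is required to be small. Note that
$-K\bI\preceq\nabla^2U\preceq3K\bI$. Put $G=\max_i\big((DD^T)^{-1}\big)_{ii}$.

\begin{theorem}\label{thm:GL}
Assume \eqref{eq:GL} and \eqref{eq:GLass}. Let $\gamma=\sqrt{\lambda_1}$ and
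$G\sqrt{\lambda_1}\le a\le1/\sqrt{\lambda_1}$. Then for every initial law
\[
 \cH(t)\le2e^{-c\sqrt{\lambda_1}\,t}\,\cH(0),
\]
where $c>0$ depends only on $\omega$ and $K$.
\end{theorem}

In the variable $\eta=Dx$, conditioning on $y$ adds to $U$ a positive
semidefinite quadratic form. Its norm can be large, but its diagonal is small
once $\sigma^2$ is a large multiple of $G$. The next lemma shows that this is
enough. Its proof follows the one-site argument of Helffer and Ledoux
\cite{Hel,Led}.

\begin{lemma}\label{lem:cov}
Let $N\succeq0$ satisfy $N_{ii}\le\theta/4$ for all $i$. For $t\ge0$ and
$z\in\R^d$ let $\nu_{t,z}\propto e^{-\Phi}$, where
$\Phi(\eta)=U(\eta)+\frac12\eta^T(N+t\bI)\eta-\la z,\eta\ra$. Then
\[
 \Cov(\nu_{t,z})\preceq\big(\tfrac\theta4\bI+N\big)^{-1}.
\]
Moreover, $\nu_{0,z}$ satisfies \eqref{eq:lsi} with the matrix $(\bI+N)/C_0$,
where $C_0=e^{4(K+1)/\theta}$.
\end{lemma}

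\begin{proof}
Given the other coordinates, the law of $\eta_i$ is a Gaussian of variance at
most one, reweighted by $e^{-g_i}$. By the Holley--Stroock principle \cite{BGL},
its spectral gap is at least $\theta$. Let $u\in C_c^\infty(\R^d)$. The integrated
Bochner identity for this one-dimensional law gives, after averaging over the
other coordinates,
\[
 \E\big[(\partial_i^2u)^2+(\partial_i^2\Phi)(\partial_iu)^2\big]
 \ge\theta\,\E(\partial_iu)^2 .
\]
Let $\mathcal A=\Delta-\nabla\Phi\cdot\nabla$. The off-diagonal part of
$\nabla^2\Phi$ is $J+N-\operatorname{diag}N$. The Bochner identity in $\R^d$ gives
\begin{align*}
 \E(\mathcal Au)^2
 &=\E\|\nabla^2u\|_{\mathrm F}^2+\E\,\nabla u^T\nabla^2\Phi\,\nabla u\\
 &\ge\E\,\nabla u^T(\theta\bI+J+N-\operatorname{diag}N)\nabla u
 \ \ge\ \E\,\nabla u^T\big(\tfrac\theta4\bI+N\big)\nabla u .
\end{align*}
For $v\in\R^d$, integration by parts and the Cauchy--Schwarz inequality now give
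\[
 \big|\E[\la v,\eta\ra\mathcal Au]\big|^2=|\E\la v,\nabla u\ra|^2
 \le v^T\big(\tfrac\theta4\bI+N\big)^{-1}v\ \E(\mathcal Au)^2 .
\]
The operator $\mathcal A$ is essentially self-adjoint on $C_c^\infty$, and its
kernel consists of the constants \cite{BGL}. So the functions $\mathcal Au$ are
dense among the centered functions in $L^2(\nu_{t,z})$. This proves the
covariance bound.

At $t_*=K+1$ we have $\nabla^2\Phi\succeq\bI+N$. The last assertion follows from
(F1) and Lemma~\ref{lem:loc} with $\chi=4/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GL}]
Choose $\sigma^2=4a/(\theta\sqrt{\lambda_1})$, so that $\sigma^2\ge4G/\theta$. The
image of $\pi^y$ under $D$ is one of the laws $\nu_{0,z}$ of Lemma~\ref{lem:cov},
with $N=\sigma^{-2}(DD^T)^{-1}$. This matrix satisfies $N_{ii}\le\theta/4$ and
$D^TND=\sigma^{-2}\bI$. Write $Q'=\theta Q/4$.

\emph{Condition \eqref{A1}.} Lemma~\ref{lem:cov} gives
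$\Cov_{\pi^y}(x)\preceq(Q'+\sigma^{-2}\bI)^{-1}$. By \eqref{eq:blur},
\[
 \nabla^2f_\sigma\succeq M:=Q'(\bI+\sigma^2Q')^{-1}.
\]
The smallest eigenvalue of $\sigma^2Q'$ is $a\sqrt{\lambda_1}\le1$. Hence
$M\succeq m\bI$ with $m=\theta\lambda_1/8$.

\emph{Condition \eqref{A2}.} In the variable $x$, the lemma gives \eqref{eq:lsi}
for $\pi^y$ with the matrix $(Q+\sigma^{-2}\bI)/C_0$. Writing
$\cI=\cI(\nu\|\pi^y)$, we obtain
\begin{equation}\label{eq:GLlsi}
 \KL(\nu\|\pi^y)\le\tfrac12C_0\sigma^2\,\cI .
\end{equation}

\emph{Condition \eqref{A3}.} Let
$\delta(v)=\int\la v,\nabla f\ra\,d(\nu-\pi^y)$. We bound it in two ways. First,
$\la v,\nabla f\ra=\la Dv,\nabla U(\eta)\ra$ is $3K|Dv|$-Lipschitz in $\eta$. In
that variable the log-Sobolev constant is at most $C_0$. So (F2) and
\eqref{eq:GLlsi} give
\begin{equation}\label{eq:slow}
 \delta(v)^2\le9K^2C_0^2\,\sigma^2\,(v^TQv)\,\cI .
\end{equation}
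Second, integration by parts gives
\[
 \delta(v)=\int\Big\la v,\nabla\log\frac{d\nu}{d\pi^y}\Big\ra d\nu
 -\frac1{\sigma^2}\int\la v,x\ra\,d(\nu-\pi^y).
\]
Every exponential tilt of $\pi^y$ is some $\pi^{y'}$, and so has covariance at
most $\sigma^2\bI$. Thus $\la v,x\ra$ is $\sigma^2|v|^2$-sub-Gaussian under
$\pi^y$. By (F2) and \eqref{eq:GLlsi},
\begin{equation}\label{eq:fast}
 \delta(v)^2\le(1+\sqrt{C_0})^2|v|^2\,\cI\le4C_0|v|^2\,\cI .
\end{equation}
Write $v=v_1+v_2$, where $v_1$ and $v_2$ lie in the spectral subspaces on which
$\sigma^2Q'\le1$ and $\sigma^2Q'>1$ respectively. Then
$v_1^TQv_1\le(8/\theta)\,v_1^TMv_1$ and $|v_2|^2\le2\sigma^2\,v_2^TMv_2$. Apply
\eqref{eq:slow} to $v_1$ and \eqref{eq:fast} to $v_2$. This proves \eqref{A3}
with $\tau=C_1\sigma^2$, where $C_1=144K^2C_0^2/\theta$. By \eqref{eq:GLlsi}, the
same $\tau$ works in \eqref{A2}.

It remains to evaluate \eqref{eq:rate}. We have
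\[
 \frac5\gamma+\frac{2\gamma}m=\frac{5+16/\theta}{\sqrt{\lambda_1}},\qquad
 \frac\tau a=\frac{4C_1}{\theta\sqrt{\lambda_1}},\qquad
 \frac{a^2}{\sigma^2m}=\frac{2a}{\sqrt{\lambda_1}}\le\frac2{\lambda_1}.
\]
Hence $r\ge c\sqrt{\lambda_1}$.
\end{proof}

Now take a finite graph with interior vertices $1,\dots,d$ and a boundary set,
such that every vertex is joined to the boundary by a path. Let $A$ be its
Dirichlet Laplacian. Thus $u^TAu=\sum_{\{i,j\}}(u_i-u_j)^2$, where the sum runs
over the edges and $u=0$ on the boundary. Let $D=A^{1/2}$, so that $Q=A$. In the
variable $\eta=Dx$, the overdamped dynamics is the Ginzburg--Landau, or Kawasaki,
dynamics \cite{GPV,GOVW} with reservoirs at the boundary:
\[
 d\eta_t=-A\nabla U(\eta_t)\,dt+\sqrt{2A}\,dB_t .
\]
With $\varpi=Dp$, GAUL becomes a damped nonlinear wave equation with viscosity:
\begin{align*}
 d\eta_t&=\big(\varpi_t-aA\nabla U(\eta_t)\big)\,dt+\sqrt{2aA}\,dB^{(1)}_t,\\
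 d\varpi_t&=\big(-A\nabla U(\eta_t)-\gamma\varpi_t\big)\,dt
 +\sqrt{2\gamma A}\,dB^{(2)}_t .
\end{align*}
On a path, and with $J=0$, this is GAUL for a chain of particles with free ends
and spring potentials $s^2/2+g_i(s)$, written in terms of the spring lengths.

\begin{corollary}\label{cor:graph}
Let $U$ satisfy \eqref{eq:GLass}. On every such graph with $\lambda_1\le1/4$, GAUL
with $a=2$ and $\gamma=\sqrt{\lambda_1}$ satisfies
$\cH(t)\le2e^{-c\sqrt{\lambda_1}t}\cH(0)$, with $c=c(\omega,K)>0$.
\end{corollary}

\begin{proof}
Sum along a simple path from the vertex $i$ to the boundary. For every $u$,
\[
 u_i^2\le\sum_{\{j,k\}\in\text{path}}|u_j-u_k|\,(|u_j|+|u_k|)
 \le2|u|\,(u^TAu)^{1/2}\le\frac2{\sqrt{\lambda_1}}\,u^TAu .
\]
Since $(A^{-1})_{ii}=\sup_uu_i^2/(u^TAu)$, we get
$G\sqrt{\lambda_1}\le2\le1/\sqrt{\lambda_1}$. Apply Theorem~\ref{thm:GL}.
\end{proof}

The order of this rate is optimal. Let $v$ be a unit eigenvector of $Q$ for
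$\lambda_1$. Proposition~\ref{prop:lower} applies with $\ell=3K\lambda_1$ and, by
Lemma~\ref{lem:cov} with $N=0$, with $\Gamma=4/(\theta\lambda_1)$. The product
$\ell\Gamma=12K/\theta$ does not depend on the graph. By \eqref{eq:upper}, the
rate of GAUL is $\mathcal O(\sqrt{\lambda_1})$ for every $\gamma$ and every
$a=\mathcal O(\lambda_1^{-1/2})$, and that of \eqref{eq:old} is
$\mathcal O(\lambda_1)$.

\begin{remark}
On the box $\{1,\dots,n\}^k$, with $k$ fixed, we have $\lambda_1\asymp n^{-2}$.
From the initial law $\mathcal N(0,\bI_{2d})$ we have
$\cH(0)=\mathcal O(n^k\log n)$. Corollary~\ref{cor:mix} then gives the mixing time
$\mathcal O(n\log(n/\delta))$. The drifts of \eqref{eq:old} and \eqref{eq:gaul}
both have Lipschitz constants bounded independently of $n$, so the gain does not
come from a rescaling of time.

Take $J=0$ and $g_i=g$, with $1+g''<0$ on some interval. By Sylvester's law of
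inertia, $\nabla^2f$ has one negative eigenvalue for each site at which
$1+g''(\eta_i)<0$. Under $\pi$ this is typically a fixed fraction of the sites.
Also $\inf_x\lambda_{\min}(\nabla^2f(x))\le\inf(1+g'')<0$, so for $a=2$ the bound
\eqref{eq:known} is only $\mathcal O(n^{-2})$.
\end{remark}

\subsection{Non-convex interface models}

The second family allows more non-convex terms than variables, at the price of a
smallness condition on their slopes. Consider
\begin{equation}\label{eq:ridge}
 f(x)=f_0(x)+\sum_eg_e(\la b_e,x\ra),
\end{equation}
with finitely many nonzero vectors $b_e$ and smooth functions $f_0,g_e$.

\begin{theorem}\label{thm:ridge}
Suppose that $K\ge1$, that $\sum_eb_eb_e^T\preceq Q\preceq L\bI$, and that
\[
 Q\preceq\nabla^2f_0\preceq KQ,\qquad|g_e''|\le K,\qquad
 |g_e'|\le\frac{|b_e|}{32K\sqrt L}.
\]
Put $\sigma^2=1/(32K^2L)$. If $\gamma=\sqrt{\lambda_1/2}$ and
$\sigma^2\gamma\le a\le\sigma$, then for every initial law
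\[
 \cH(t)\le2e^{-\sqrt{\lambda_1}\,t/7}\,\cH(0).
\]
\end{theorem}

\begin{proof}
We have $-2KQ\preceq\nabla^2f\preceq2KQ$. Hence $\la v,\nabla f\ra$ is Lipschitz,
with squared constant at most $4K^2L\,v^TQv$. Moreover, $\pi^y\propto e^{-\Phi}$
with $\frac12\sigma^{-2}\bI\preceq\nabla^2\Phi\preceq2\sigma^{-2}\bI$. By (F1),
condition \eqref{A2} holds with $\tau=\sigma^2$, and
\[
 \Var_{\pi^y}\la v,\nabla f\ra\le8K^2L\sigma^2\,v^TQv=\tfrac14v^TQv .
\]
Under $\pi^y$, integration by parts in the direction $b_e$ gives
\[
 |b_e|^2\,\E g_e''=\E\big[g_e'\,\la b_e,\nabla\Phi\ra\big],\qquad
 \E\la b_e,\nabla\Phi\ra^2=\E\,b_e^T\nabla^2\Phi\,b_e\le2|b_e|^2/\sigma^2 ,
\]
where $g_e'$ and $g_e''$ are evaluated at $\la b_e,x\ra$. Therefore
$|\E g_e''|\le8K\sqrt L\,\|g_e'\|_\infty/|b_e|\le1/4$. By the last expression in
\eqref{eq:blur},
\[
 \nabla^2f_\sigma\succeq Q-\tfrac14Q-\tfrac14Q=\tfrac12Q=:M .
\]
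By (F2), $W_2^2(\nu,\pi^y)\le4\sigma^4\cI(\nu\|\pi^y)$. So the left-hand side of
\eqref{A3} is at most
\[
 16K^2L\sigma^4\,(v^TQv)\,\cI(\nu\|\pi^y)=\sigma^2\,(v^TMv)\,\cI(\nu\|\pi^y).
\]
Thus Assumption~\ref{ass} holds with $\tau=\sigma^2$ and $m=\lambda_1/2$.
Theorem~\ref{thm:main} gives
$r\ge\frac3{14}\sqrt{\lambda_1/2}\ge\sqrt{\lambda_1}/7$.
\end{proof}

The verification of \eqref{A1} above is a version of the one-step
convexification used by Cotar, Deuschel and M\"uller \cite{CDM} to study the
surface tension of non-convex interface models. For such models we obtain the
following statement about the dynamics.

\begin{corollary}\label{cor:interface}
On a graph as in Corollary~\ref{cor:graph}, but with no condition on its lowest
eigenvalue, let all degrees be at most $\Delta$. Let
\[
 f(x)=\beta\sum_{\{i,j\}}V(x_i-x_j),
\]
with $x=0$ on the boundary and a fixed orientation of the edges. Suppose that
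$V=V_0+g$, where $V_0$ and $g$ are smooth, $1\le V_0''\le K$, $|g''|\le K$ and
\[
 \beta\,\|g'\|_\infty^2\le\frac1{2048\,K^2\Delta}.
\]
Let $\lambda_1$ be the smallest eigenvalue of $\beta A$. Then GAUL with
$a=(8K\sqrt{\beta\Delta})^{-1}$ and $\gamma=\sqrt{\lambda_1/2}$ satisfies
$\cH(t)\le2e^{-\sqrt{\lambda_1}t/7}\cH(0)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ridge} with $Q=\beta A$, $L=2\beta\Delta$,
$\la b_e,x\ra=\sqrt\beta\,(x_i-x_j)$ and $g_e(s)=\beta g(s/\sqrt\beta)$. Here
$|b_e|\ge\sqrt\beta$ and $\|g_e'\|_\infty=\sqrt\beta\,\|g'\|_\infty$. The stated
value of $a$ is $\sigma$, and $\sigma\gamma\le1$.
\end{proof}

Raising the temperature does not make $V$ convex, since $V''$ may be as negative
as $1-K$. The rate is again of optimal order. Indeed, $\pi_\sigma$ is
$\lambda_1/2$-strongly log-concave, so linear functions $\la v,x\ra$ with $|v|=1$
are $2/\lambda_1$-sub-Gaussian under $\pi_\sigma$, and hence under $\pi$. Thus
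\eqref{eq:upper} holds with $\ell=2K\lambda_1$ and $\ell\Gamma=4K$.

\section{Conclusions}

Under Assumption~\ref{ass}, GAUL achieves the square-root speed-up in relative
entropy without convexity of $f$. The rate is set by the curvature of the blurred
potential. The small-scale structure only determines which values of the gradient
adjustment $a$ may be used. For the Ginzburg--Landau and interface models above,
this identifies the order of the best decay rate of GAUL.

Several questions remain. We have not analyzed a time discretization, so our
results are not bounds on gradient complexity. We do not know whether underdamped
Langevin dynamics attains the same order in Corollary~\ref{cor:graph}. The
constant in that corollary deteriorates doubly exponentially with the barrier
height, which is unlikely to be sharp. Finally, it would be useful to allow the
matrix $M$ to depend on the position, and to treat interface models at all
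temperatures at which the surface tension is uniformly convex.

\appendix

\section{A matrix lemma}

\begin{lemma}\label{lem:matrix}
Let $\Sigma$ and $S$ be positive definite $d\times d$ matrices with
$S\preceq R\,\bI$, where $R\ge1$. Then
\[
 \tr\Big(\Sigma\Big[\bI-S+\frac{(\bI-S)^2}{4R}\Big]\Big)+\log\det S
 \le2\,(\tr\Sigma-d-\log\det\Sigma).
\]
\end{lemma}

\begin{proof}
For $0<s\le R$ we have $(1+\sqrt s)^2\le4R$, and so
\[
 1-s+\frac{(1-s)^2}{4R}\le1-s+(1-\sqrt s)^2=2(1-\sqrt s).
\]
The left-hand side in the lemma is therefore at most
$2\big(\tr\Sigma-\tr(\Sigma S^{1/2})+\log\det S^{1/2}\big)$. The eigenvalues of
$\Sigma S^{1/2}$ are positive, so the inequality $s\ge1+\log s$ gives
$\tr(\Sigma S^{1/2})\ge d+\log\det\Sigma+\log\det S^{1/2}$.
\end{proof}

\section{Postponed proofs}\label{app:proofs}

The generator of \eqref{eq:gaul} is
\[
 \cL=(p-a\nabla f)\cdot\nabla_x+a\Delta_x
 -(\nabla f+\gamma p)\cdot\nabla_p+\gamma\Delta_p .
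\]

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
The adjoint $\cL^*$ in $L^2(\Pi)$ is obtained by changing the sign of
$p\cdot\nabla_x-\nabla f\cdot\nabla_p$. It generates a Markov semigroup, and
$\partial_th=\cL^*h$. Hence $h_t\le\sup h_0$. By ellipticity, $h_t$ is smooth and
positive for $t>0$, and
\[
 (\partial_t-\cL^*)(h\log h)
 =-h\big(a|\nabla_x\log h|^2+\gamma|\nabla_p\log h|^2\big).
\]
Multiply by $\chi_j=\chi(\cdot/j)$, where $\chi$ is a radially nonincreasing
smooth cutoff that equals one near the origin. Integrate against $\Pi$ and over a
time interval. The drift grows at most linearly, so the functions $\cL\chi_j$ are
uniformly bounded and tend to zero pointwise. As $h\log h$ is bounded, the
identity follows by letting $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Since $\mu_t\le(\sup h_0)\Pi$, all moments of $(x_t,p_t)$ are bounded uniformly in
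$t$. Let $\phi$ be the density of $\mathcal N(0,\sigma^2\bI)$. For a function $F$
of polynomial growth,
\[
 \rho_t(y)\,\E[F(x_t,p_t,\zeta)\mid y_t=y]
 =\E\Big[F\Big(x_t,p_t,\frac{y-x_t}\sigma\Big)\phi(y-x_t)\Big].
\]
Apply It\^o's formula to $\kappa(p)\phi(y-x)$, where $\kappa(p)=1$ or
$\kappa(p)=p_i$. The part of $\cL$ that acts on $x$ gives
\[
 -\nabla_y\cdot\Big[\kappa(p)\Big(p-a\nabla f(x)+\frac a{\sigma^2}(y-x)\Big)
 \phi(y-x)\Big].
\]
The part that acts on $p$ gives $0$ or $-(\partial_if+\gamma p_i)\phi(y-x)$,
respectively. Taking expectations shows that $\rho$ and $\rho\bar p$ are $C^1$,
and that
\[
 \partial_t\rho+\nabla\cdot(\rho\bar w)=0,\qquad
 \partial_t(\rho\bar p)+\nabla\cdot\big(\rho\,\E[pw^T\mid y]\big)
 =-\rho\,\E[\nabla f+\gamma p\mid y].
\]
Subtracting $\bar p$ times the first equation from the second gives
\eqref{eq:moments}.

A derivative in $y$ multiplies $\phi(y-x)$ by a component of $-\zeta/\sigma$.
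Hence $\bar p$, $\bar w$, $\Xi$ and, by \eqref{eq:moments}, $\alpha$ are
polynomials in conditional expectations of polynomials in $(p,\nabla f(x),\zeta)$.
The inequalities of Jensen and H\"older give the uniform $L^2$ bounds.

If $\cI_x<\infty$, integration by parts in $x$ gives
\[
 \E\big[\kappa(p)\,\nabla_x\log h\ \phi(y-x)\big]
 =\E\Big[\kappa(p)\Big(\nabla f(x)-\frac{y-x}{\sigma^2}\Big)\phi(y-x)\Big].
\]
This says that $\E[\kappa(p)w\mid y]=\E[\kappa(p)(p+q)\mid y]$, which is
\eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $\nu=\varphi\nu_0$. By truncation we may assume that $\varphi$ is bounded.
Draw $\eta\sim\nu$ and observe $z_t=t\eta+B_t$. The conditional law of $\eta$
given $(z_s)_{s\le t}$ is $\nu'_t\propto\varphi\,\nu_{t,z_t}$. Put
$k(t)=\E\,\KL(\nu'_t\|\nu_{t,z_t})$, and let $\delta_t$ be the difference between
the means of $\nu'_t$ and $\nu_{t,z_t}$. In its own filtration, $z$ has unit
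diffusion coefficient and drift equal to the conditional mean of $\eta$. The same
is true when the prior is $\nu_0$. The chain rule and Girsanov's theorem give
\[
 k(0)=k(t)+\frac12\int_0^t\E|\delta_s|^2\,ds .
\]
The covariance bound holds for all tilts, so linear functions of unit slope are
$\chi$-sub-Gaussian under $\nu_{t,z}$. By (F2), $\E|\delta_t|^2\le2\chi k(t)$.
Therefore $k'\ge-\chi k$, and $k(0)\le e^{\chi t_*}k(t_*)$. Finally, apply
\eqref{eq:lsi} to $\nu_{t_*,z}$ and use $\E\,\nu'_{t_*}=\nu$. This gives
\[
 k(t_*)\le\frac12\int(\nabla\log\varphi)^TW^{-1}\nabla\log\varphi\,d\nu .\qedhere
\]
\end{proof}

\end{document}
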